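# Weight-Proportional Timers for Distributed Scheduling of Real-Time Traffic Over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of the simplest distributed schedulers lets every link draw an exponential timer and transmit unless a neighbor claims the channel first. For packets with deadlines, under unknown Markovian traffic and fading, its known efficiency ratio is about $1/(\Delta+1)$, where $\Delta$ is the maximum degree of the interference graph. That result uses equal timer rates. We ask how the rates should be chosen, in the same idealized collision-free contention model. We show that if each link uses its own deficit times its own success probability as its rate, the efficiency ratio is at least $1/(1+\mathrm{mad})$, where $\mathrm{mad}$ is the maximum *average* degree of a subgraph. This exceeds $1/3$ on every tree and $1/7$ on every planar graph, although links know nothing about the graph and exchange no weights. Every other fixed power of the weight has an efficiency ratio that tends to zero on stars. We also determine, on every graph, the exact worst-case efficiency ratios of fixed timer rates and of Greedy Maximal Scheduling (GMS). The proposed timers strictly outperform both on every triangle-free graph with an edge.

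## I. Introduction

Without deadlines, low-complexity wireless scheduling is well understood. Max-Weight Scheduling (MWS) is throughput optimal [2]. Greedy Maximal Scheduling (GMS) is optimal on trees [3], and in general its efficiency equals the local-pooling factor of the graph [4]. Backoff schemes have guarantees when neighbors exchange their queue lengths [5].

Less is known when packets expire. Early work assumes frame-based traffic [6], including work on weight-dependent timers in collocated networks [7]. Without frames, Kang et al. [8] bound the efficiency ratio of greedy scheduling below by $1/(\beta+1)$, where $\beta$ is the interference degree, and refine the bound using link weights. Tsanikidis and Ghaderi [9], [1] treat unknown Markovian traffic and fading. They show in [1] that any $\psi$-approximation of MWS has efficiency ratio at least $\psi/(\psi+1)$. They also give a coloring-based policy with ratio at least $1/(2\chi-1)$, and a *myopic* distributed policy, based on exponential timers, with ratio about $1/(\Delta+1)$.

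The myopic policy is defined in [1] for arbitrary timer rates, but its guarantee is stated for equal rates. *Can a link choose its rate, from its own state alone, so that the maximum degree disappears from the guarantee?* We show that it can.

For intuition, take a star whose center has weight $1$ and whose $n$ leaves have weight $h$ each. GMS selects the center when $h$ is just below $1$, and forfeits almost $n$. Equal rates almost never select the center, even when $h$ is near $0$. If rates equal weights, however, the first leaf timer has rate $nh$. The leaves then compete like one link of their total weight, without any coordination.

The usual analysis of timers misses this effect, because it counts only links whose timer is first in their own neighborhood. For $h=n^{-2/3}$ it certifies weight at most $2n^{-1/3}$, against an optimum of $n^{1/3}$. We must also count the links that are scheduled because their competitors were silenced by others.

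Weight-proportional random orders have been studied as static algorithms. Keeping only the links that are first in their neighborhood gives an approximation factor of about $0.529(\Delta+1)$ for maximum-weight independent set [10], [11]. Veldt [12] shows that the complement of the full greedy output is a 2-approximate vertex cover, and we use the symmetric edge charges from his proof. Distributed approximations of order $1/\mathrm{mad}$ are known through multi-round message passing [13], [14]. To our knowledge, such a bound was not known for a single round of timers.

### A. Contributions

- **Weight-Proportional Timers.** Setting each rate to the link's current weight gives an efficiency ratio of at least $1/(1+\min\{\mathrm{mad},\sigma/2,\sqrt{\beta\Delta}/2\})$, where $\sigma$ is the spectral radius of the graph. For this policy, the first two terms are tight up to a factor $O(\log^2\Delta)$ on some regular graphs, and the third is tight up to a constant on cliques.
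- **Uniqueness of the Exponent.** If the rate is the weight raised to a fixed power $\alpha>0$ with $\alpha\neq1$, the efficiency ratio on stars decays polynomially in the number of leaves.
- **Exact Ratios for the Existing Policies.** On any graph, the supremum over fixed rates is exactly $1/(1+\sigma)$. The ratio of GMS is exactly $1/(1+\rho)$, where $\rho$ is a spectral radius that equals $\sigma$ on triangle-free graphs.

All ratios are worst-case over Markovian traffic and fading, and all timer results assume instantaneous announcements, as in [1].

### B. Notations

We write $\|x\|=\sum_l|x_l|$, and $x\circ y$ for the coordinatewise product. $N(l)$ is the set of neighbors of $l$, and $N[l]=N(l)\cup\{l\}$. For a graph $G$, $\Delta$ is the maximum degree, $\beta$ is the largest size of an independent subset of any $N(l)$, and $\sigma(G)$ is the largest adjacency eigenvalue. Finally, $\mathrm{mad}(G)$ is the largest average degree of a nonempty subgraph, so $\mathrm{mad}\le\sigma\le\Delta$.

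## II. Model and Definitions

We use the model of [1].

*Interference Model.* The $K$ links are the vertices of a graph $G$ with at least one edge. In slot $t$, a policy schedules an independent subset of the set $\mathcal B(t)$ of nonempty links. Each scheduled link attempts one packet. In the policies we analyze, this is its earliest-deadline packet.

*Traffic and Fading Process.* The vector $\tau(t)$ lists the packets arriving in slot $t$ and their deadlines. A link receives at most $a_{\max}$ packets per slot, and some links may receive none. A packet with deadline $d\le d_{\max}$ is discarded unless it is delivered by slot $t+d-1$.

An attempt on link $l$ succeeds if $C_l(t)=1$, which has probability $q_l(t)$. The process $z(t)=(q(t),\tau(t))$ is an irreducible finite Markov chain, observed at the start of each slot. Given this process, the vectors $C(t)$ are independent across slots, with laws determined by $z(t)$. They may be correlated across links. We let $I_l(t)$ indicate a delivery on link $l$.

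*Delivery Requirement and Deficit.* Link $l$ has packet arrival rate $\bar a_l$ and must deliver a fraction $p_l$ of its packets. Each arrival adds to its deficit an i.i.d. amount in $[0,1]$ with mean $p_l$. This covers both deterministic and coin-tossing increments. With $\tilde a_l(t)$ the total added in slot $t$,
$$w_l(t+1)=\big[w_l(t)+\tilde a_l(t)-I_l(t)\big]^+ .$$
Buffers start empty, and the initial deficits are arbitrary. The *weight* of link $l$ is
$$y_l(t)=w_l(t)\,q_l(t)\,\mathbb 1(l\in\mathcal B(t)).$$
We write $\phi_l(t)$ for the probability that $l$ is scheduled, given the current state.

*Objective.* A policy *supports* $\lambda=(\bar a_lp_l)_l$ if $\limsup_n\frac1n\sum_{t<n}\mathbb E\|w(t)\|<\infty$. Let $\Lambda_{\rm ALG}$ be the set of vectors that ALG supports, and let $\Lambda$ be the union of these sets over all causal policies. The *efficiency ratio* on $G$ is
$$\gamma^\star_{\rm ALG}(G)=\inf\ \sup\{\gamma:\gamma\Lambda\subseteq\Lambda_{\rm ALG}\},$$
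where the infimum is over all traffic-fading processes.

## III. Scheduling Algorithms and Main Results

Each slot begins with a control phase of fixed length $T_C>0$. Every nonempty link $l$ starts an independent exponential timer of rate $\nu_l(t)$; a timer of rate zero never expires. If its timer expires during the control phase and no neighbor has announced, the link announces and is scheduled. Announcements are instantaneous. A link that has heard one stays silent.

### A. Weight-Proportional Timers

The policy WPT (*Weight-Proportional Timers*) sets $\nu_l(t)=y_l(t)$.

**Theorem 1.** *For every graph $G$ and every $T_C>0$,*
$$\gamma^\star_{\rm WPT}(G)\ge\frac1{1+\theta(G)},\qquad \theta(G):=\min\Big\{\mathrm{mad}(G),\ \frac{\sigma(G)}2,\ \frac{\sqrt{\beta\Delta}}2\Big\}.$$
*If $G$ is complete bipartite, then $\gamma^\star_{\rm WPT}(G)\ge 2/3$.*

**Corollary 1.** *The efficiency ratio of WPT exceeds $1/3$ on forests and $1/7$ on planar graphs. It is at least $2/(\Delta+2)$ on every graph.*

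*Proof.* Forests have $\mathrm{mad}<2$, planar graphs have $\mathrm{mad}<6$, and $\sigma\le\Delta$. ∎

**Remark 1.** The constants $1/3$ and $1/7$ are those obtained in [1] with a coloring and a network-wide random choice. The constant $2/3$ is that of the centralized policy FAMIX-MS of [1]. Coordination can give more on trees and planar graphs; for instance, MWS gives $1/2$. WPT uses no coordination beyond the announcements.

Large cliques can be accommodated when each has its own controller, such as an access point.

**Corollary 2.** *Suppose the links are partitioned into cliques, called cells. Let $G_C$ be the graph that joins two cells if some of their links interfere. If each cell nominates its heaviest link and only the nominees run WPT, the efficiency ratio is at least $1/(2+2\,\mathrm{mad}(G_C))$, whatever the sizes of the cells.*

The next result limits how far Theorem 1 can be improved.

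**Proposition 1.** *On the clique with $K$ links, $\gamma^\star_{\rm WPT}\le18/\sqrt K$. For infinitely many $\Delta$, there is a $\Delta$-regular graph with $\gamma^\star_{\rm WPT}\le90(\log_2\Delta)^2/\Delta$.*

### B. Other Timer Rates

For $\alpha>0$, let $\mathrm{TIMER}_\alpha$ use $\nu_l(t)=y_l(t)^\alpha$. Small $\alpha$ resembles equal rates, large $\alpha$ resembles GMS, and $\alpha=1$ is WPT.

**Theorem 2.** *If $\alpha\ne1$ and $G$ is a star with $n$ leaves, then*
$$\gamma^\star_{\mathrm{TIMER}_\alpha}(G)\le3(2^\alpha+1)\,n^{-|\alpha-1|/(2\alpha+2)}.$$
*Hence $\alpha=1$ is the only exponent whose efficiency ratio is bounded away from zero on all trees.*

Fixed rates do not suffice either, even when they are tuned to the graph.

**Proposition 2.** *With fixed rates $\nu_l>0$, put $\bar\nu_l=\sum_{u\in N[l]}\nu_u$. The efficiency ratio equals*
$$\min_l\frac{\nu_l}{\bar\nu_l}\big(1-e^{-\bar\nu_lT_C}\big).$$
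*Its supremum over all fixed rates is $1/(1+\sigma(G))\le1/(1+\sqrt\Delta)$.*

### C. Greedy Maximal Scheduling

GMS scans the nonempty links in decreasing order of $y_l(t)$ and schedules each link that has no scheduled neighbor.

Choose an independent set $J_l\subseteq N(l)$ for every link $l$, and form the matrix $A_{lu}=\mathbb 1(u\in J_l)$. Let $\rho(G)$ be the largest spectral radius of such a matrix.

**Theorem 3.** *For every graph $G$, $\ \gamma^\star_{\rm GMS}(G)=1/(1+\rho(G))$.*

An induced star gives $\rho\ge\sqrt\beta$, and row sums give $\rho\le\beta$. In a triangle-free graph we may take $J_l=N(l)$, so $\rho=\sigma$.

**Corollary 3.** *On every triangle-free graph, WPT has a strictly larger efficiency ratio than GMS and than every fixed-rate policy. On every planar graph, $\gamma^\star_{\rm GMS}\le1/(1+\sqrt{\Delta/3})$, whereas $\gamma^\star_{\rm WPT}>1/7$.*

*Proof.* The first claim compares $1/(1+\sigma/2)$ with $1/(1+\sigma)$. In a planar graph, each neighborhood is outerplanar and hence 3-colorable, so $\beta\ge\Delta/3$. ∎

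**Remark 2.** The idea of reweighting links in the lower bound for GMS is due to [8], where there is no fading. Theorem 3 identifies the best weights and shows that, with fading, the resulting bound is exact. In particular, the bound $1/(\beta+1)$ of [1] is attained on every regular triangle-free graph.

## IV. Analysis Techniques and Proofs

We first give one criterion for stability and one for instability.

*Amortized Gain and Lyapunov Argument.* The following is a reweighted form of the amortized bound in [1, Lemma on amortized gain]. We include a direct proof.

**Proposition 3.** *Suppose there are constants $c_l>0$, $\theta\ge0$ and $\mathcal E$ such that, in every state of ALG and for every independent set $M$,*
$$\sum_{l\in M}c_ly_l(1-\phi_l)\le\theta\sum_lc_ly_l\phi_l+\mathcal E.\tag{1}$$
*Then $\gamma^\star_{\rm ALG}\ge1/(1+\theta)$.*

*Proof.* Fix a process, a vector $\lambda\in\Lambda$, and $0<\gamma<1/(1+\theta)$. We show that ALG supports $\gamma\lambda$. Let $H$ be the largest expected hitting time between states of $z(t)$.

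*Step 1: a benchmark over $T$ slots.* For $\omega\ge0$, let $V_T(z,\omega)$ be the largest expected $\omega$-weighted number of deliveries in $T$ slots that begin in state $z$. Here a policy may use only packets arriving in these slots, and it may observe all earlier channel states.

A policy supporting $\lambda$ has $\liminf_n\mathbb E\|w(n)\|<\infty$. Since $w_l(n)\ge\sum_{t<n}(\tilde a_l(t)-I_l(t))$, it satisfies
$$\limsup_n\frac1n\,\mathbb E\sum_{t<n}\omega\cdot I(t)\ge\omega\cdot\lambda.$$
In any $T$ consecutive slots, it earns at most $\max_zV_T(z,\omega)+d_{\max}\|\omega\|$ in expectation, where the last term covers older packets. Also $V_T(z,\omega)\ge V_T(z',\omega)-H\|\omega\|$, since a policy can wait for $z'$ and then follow the optimal policy for $z'$ until time runs out. Therefore, for every $z$,
$$V_T(z,\omega)\ge T\,\omega\cdot\lambda-(H+d_{\max})\|\omega\|.\tag{2}$$

By the same waiting argument, the expected deficit arrivals of link $l$ in $T$ slots differ by at most $Ha_{\max}$ between starting states. Under requirement $\gamma\lambda$, their stationary average is $T\gamma\lambda_l$. They are thus at most $T\gamma\lambda_l+Ha_{\max}$ from every state.

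*Step 2: comparison with ALG.* Condition on the state at time $t_0$ and put $\omega=c\circ w(t_0)$. For $T$ slots, run ALG and a policy $\mu$ attaining $V_T(z(t_0),\omega)$ on the same traffic and channels. Let $D_l$ and $D_l^\mu$ count their deliveries.

For one link and a given set of usable slots, earliest-deadline-first delivers the maximum possible number of packets [15]. Call a slot usable for $l$ if ALG delivers on $l$ in that slot, or if its buffer at $l$ is empty. The run of ALG on $l$ is exactly earliest-deadline-first on the usable slots. Hence $\mu$ makes at most $D_l$ deliveries in those slots.

If $\mu$ delivers on $l$ in any other slot, then $C_l(t)=1$, and $l$ is nonempty but unscheduled under ALG. Given the past and $z(t)$, the two schedules and the channel are independent. Writing $M^\mu(t)$ for the schedule of $\mu$, we get
$$\mathbb E[\omega\cdot D^\mu]\le\mathbb E[\omega\cdot D]+\mathbb E\sum_t\sum_{l\in M^\mu(t)\cap\mathcal B(t)}\omega_lq_l(t)(1-\phi_l(t)).$$
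During these slots $|\omega_l-c_lw_l(t)|=O(T)$, so (1) yields
$$V_T(z(t_0),\omega)\le(1+\theta)\,\mathbb E[\omega\cdot D]+O(T^2).\tag{3}$$
The implied constants do not depend on the state.

*Step 3: drift.* Let $Q=\frac12\sum_lc_lw_l^2$. Squaring the deficit recursion and using Steps 1 and 2 gives
$$\mathbb E[Q(t_0+T)-Q(t_0)]\le-T\Big(\frac1{1+\theta}-\gamma\Big)\omega\cdot\lambda+(Ha_{\max}+H+d_{\max})\|\omega\|+O(T^2).$$
Deficits with $\lambda_l=0$ never increase. For a large fixed $T$, the drift is therefore at most a constant minus $\sum_{l:\lambda_l>0}\omega_l$. Summing over consecutive intervals bounds the time-averaged expected deficit. ∎

*Block Construction.* Our upper bounds use i.i.d. sequences of *blocks*, drawn from finitely many traffic-fading patterns, in which every packet expires within its block. Either all patterns have one slot, or all have a first slot with arrivals and $q\neq 0$, followed by a common second slot without arrivals. In both cases $z(t)$ is an irreducible Markov chain.

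**Proposition 4.** *Consider a block process in which only the links of a set $L$ receive packets. Let $v_l>0$ for $l\in L$, and let $\kappa>1$, $\delta\ge0$ and $\eta>\delta/(\kappa-1)$. Assume the following for all $l\in L$.*

1. *Some causal policy, acting in the same way in every block, delivers $b_l>0$ packets per block on average.*
2. *If a block starts with positive deficits on $L$ satisfying*
$$\max_{u\in L}w_u/v_u\le\kappa\min_{u\in L}w_u/v_u,\tag{4}$$
*then the expected number of deliveries of ALG on $l$ in that block lies in $[s_l-\delta v_l,\ s_l]$.*

*Then $\gamma^\star_{\rm ALG}\le\max_{l\in L}(s_l+\eta v_l)/b_l$.*

*Proof.* Call the maximum $\gamma_0$; we may assume $\gamma_0<1$. With probability $1/2$, replace a block by an *outage*. This is one slot with $q=0$, in which a uniformly chosen link of $L$ receives one packet of deadline $1$. The process remains Markov. The quantities $b,s,\delta$ are halved, and we halve $\eta$ too and keep the same names.

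Choose $p_l$ so that the mean deficit arrival per block is $s_l+\eta v_l$, and let $\lambda$ be the resulting rate vector. For every $\gamma>\gamma_0$, the policy in assumption 1 has negative drift under requirement $\lambda/\gamma$. Hence $\lambda\in\gamma\Lambda$, and it suffices to show that ALG does not support $\lambda$.

Let $R_1=\max_l1/v_l$. For any large $R$, a run of outages leads with positive probability to a state with $R\le w_l/v_l\le R+R_1$ for all $l\in L$. Count blocks from that time. Let $Z_l(i)$ be the deficit arrivals minus the deliveries of link $l$ in block $i$, divided by $v_l$. Whenever (4) holds, its conditional mean lies in $[\eta,\eta+\delta]$.

Choose $\epsilon\in(0,\eta)$ with $\eta+\delta+\epsilon\le\kappa(\eta-\epsilon)$. Subtracting conditional means from the $Z_l(i)$ and summing gives martingales with bounded increments. By Azuma's inequality and a union bound, there is an $R_0$, independent of $R$, such that with probability at least $1/2$ they all stay within $\epsilon n+R_0$ of zero at every time $n$.

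On this event, suppose the first $n$ blocks began with (4) and with all deficits on $L$ at least $2$. Then no truncation at zero has occurred, and after these blocks
$$R-R_0+(\eta-\epsilon)n\ \le\ w_l/v_l\ \le\ R+R_0+R_1+(\eta+\delta+\epsilon)n.$$
For large $R$, this implies both conditions for the next block. By induction, the deficits grow linearly with positive probability. ∎

For timers we use the following special case. Let $\phi(y)$ be the scheduling probabilities of $\mathrm{TIMER}_\alpha$ for weights $y$ and $T_C=\infty$. Scaling $y$ does not change them, and a finite $T_C$ can only lower them.

**Lemma 1.** *Let $y^1,\dots,y^P\ge0$ be distinct vectors, and let $M^j$ be an independent subset of the support of $y^j$. Suppose that $O_l:=\sum_{j:l\in M^j}y^j_l>0$ for every link, and that*
$$\sum_jy_l^j\,\phi_l(\xi\circ y^j)\le\epsilon\,O_l\qquad\text{for all $l$ and all }\xi\in[1,2]^K.\tag{5}$$
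*Then $\gamma^\star_{\mathrm{TIMER}_\alpha}\le3\epsilon$.*

*Proof.* Put $v_l=\sqrt{O_l}$. In each slot, draw $j$ uniformly. Give a deadline-1 packet to each link in the support of $y^j$, and set $q_l=ay^j_l/v_l$, where $a>0$ is small enough that all $q_l\le1$.

Scheduling $M^j$ gives $b_l=av_l/P$. If (4) holds with $\kappa=2$, the weight vector is a multiple of $\xi\circ y^j$ for some $\xi\in[1,2]^K$ not depending on $j$. By (5), the expected service of the timer policy lies in $[0,\epsilon b_l]$. Apply Proposition 4 with $\delta=\epsilon a/P$, $s_l=\delta v_l$ and $\eta=2\delta$. ∎

### A. Analysis of WPT: Proofs of Theorem 1 and Corollary 2

The main step concerns a single control phase.

**Lemma 2.** *Run timers with rates $y\ge0$ and $T_C=\infty$. Put $Y=\sum_ly_l$ and $g=\sum_ly_l\phi_l$. Then $Y\le(1+2\,\mathrm{mad}(G))\,g$, and every independent set $M$ satisfies*
$$\sum_{l\in M}y_l(1-\phi_l)\le\theta(G)\,g.$$

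*Proof.* Delete the links of weight zero, and assume that some link remains. A link *contends* until it announces or is *silenced* by a neighbor's announcement. Let $X_l(s)=y_l$ if $l$ contends at time $s$, and $X_l(s)=0$ otherwise. By memorylessness, link $l$ announces at rate $X_l(s)$. Hence, for adjacent $l$ and $u$,
$$y_l\phi_l=\mathbb E\int_0^\infty X_l^2\,ds,\qquad m_{lu}:=y_l\Pr[u\text{ silences }l]=\mathbb E\int_0^\infty X_lX_u\,ds.$$
In particular $m_{lu}=m_{ul}$, which is the symmetry used in [12].

Every link either announces or is silenced by exactly one neighbor, so
$$y_l(1-\phi_l)=\sum_{u\in N(l)}m_{lu}.\tag{6}$$
Let $m$ be the sum of $m_{lu}$ over all edges. Summing (6) gives $Y-g=2m$.

Let $G_M$ be the bipartite graph formed by the edges that meet $M$. Since $M$ is independent, (6) also gives
$$\sum_{l\in M}y_l(1-\phi_l)=\sum_{lu\in E(G_M)}m_{lu}\le m.\tag{7}$$

*Spectral bounds.* At every time, $\sum_{lu\in E(G_M)}X_lX_u\le\frac12\sigma(G_M)\sum_lX_l^2$. Integrating bounds the left side of (7) by $\sigma(G_M)g/2$. Clearly $\sigma(G_M)\le\sigma(G)$. Degrees in $G_M$ are at most $\Delta$ on $M$ and at most $\beta$ outside $M$, so also $\sigma(G_M)\le\sqrt{\beta\Delta}$.

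*Density bound.* It remains to prove $m\le\mathrm{mad}(G)\,g$. Split each edge between its endpoints, with shares $\pi_{lu}\ge0$ such that
$$\pi_{lu}+\pi_{ul}=1,\qquad\sum_{u\in N(l)}\pi_{lu}\le\mathrm{mad}(G)/2.$$
Such shares exist by max-flow min-cut, because any set of edges touching $j$ vertices has at most $j\,\mathrm{mad}(G)/2$ members (cf. [16]). Define
$$m_u=\sum_{l\in N(u)}\pi_{lu}m_{lu},\qquad Y_u=\sum_{l\in N(u)}\pi_{lu}y_l.$$
Then $\sum_um_u=m$ and $\sum_uY_u\le\mathrm{mad}(G)\,Y/2$.

We bound $m_u$ in two ways. Link $u$ can silence $l$ only if it is scheduled, so $m_{lu}\le y_l\phi_u$ and hence $m_u\le\phi_uY_u$. By symmetry and (6), also $m_u\le y_u(1-\phi_u)$. Taking the geometric mean of these bounds and applying the Cauchy–Schwarz inequality,
$$m^2\le\Big(\sum_uY_u\Big)\Big(\sum_uy_u\phi_u(1-\phi_u)\Big).$$
A second application gives $\sum_uy_u\phi_u^2\ge g^2/Y$. Therefore
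$$m^2\le\frac{\mathrm{mad}(G)}2\,Y\Big(g-\frac{g^2}Y\Big)=\frac{\mathrm{mad}(G)}2\,g\,(Y-g)=\mathrm{mad}(G)\,g\,m.$$
Thus $m\le\mathrm{mad}(G)\,g$. Together with (7) and $Y=g+2m$, this proves the lemma. ∎

*Proof of Theorem 1.* A finite control phase removes from the schedule exactly those links whose timers exceed $T_C$. This lowers $y_l\phi_l$ by at most $y_le^{-y_lT_C}\le1/(eT_C)$. Lemma 2 therefore gives (1) with $c\equiv1$, $\theta=\theta(G)$ and $\mathcal E=(1+\theta)K/(eT_C)$. Apply Proposition 3.

Now let $G$ be complete bipartite, with total weights $W_1$ and $W_2$ on its two sides, not both zero. For $T_C=\infty$, the first timer decides which side is scheduled, so $g=(W_1^2+W_2^2)/(W_1+W_2)$. The left side of (7) is at most $W_1W_2/(W_1+W_2)\le g/2$. We may thus take $\theta=1/2$. ∎

*Proof of Corollary 2.* An independent set has at most one link per cell, so its weight is at most the total weight $Y$ of the nominees. The nominees induce a copy of a subgraph of $G_C$. Lemma 2 gives $Y\le(1+2\,\mathrm{mad}(G_C))g$. After the same correction for $T_C$, condition (1) holds with $c\equiv1$ and $\theta=1+2\,\mathrm{mad}(G_C)$. ∎

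### B. Proof of Proposition 1: Limits of WPT

We apply Lemma 1 with $\alpha=1$.

*Cliques.* Let $y^j$ equal $1$ at link $j$ and $K^{-1/2}$ elsewhere, and let $M^j=\{j\}$. Under $\xi\circ y^j$, link $j$ is scheduled with probability at most $2\sqrt K/(K-1)\le4/\sqrt K$. Any other link is scheduled with probability at most $2/(K-1)$. Hence (5) holds with $\epsilon=6/\sqrt K$.

*A gadget.* Let $r\ge1$ and $k=2^r$. Define a graph $F$ on $U=\{0,\dots,r\}\times\{1,\dots,k\}^r$, and call the first coordinate the *layer*. For each $i\ge1$ and each line $\ell$ of $\{1,\dots,k\}^r$ in direction $i$, make $\{i\}\times\ell$ a clique and join it completely to $\{0\}\times\ell$. Call these $2k$ vertices a *group*.

Layer $0$ is independent and its vertices have degree $rk$. All other vertices have degree $2k-1$. Give layer $0$ weight $1/4$ and the other layers weight $1$, and multiply the rates by arbitrary factors in $[1,2]$.

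The closed neighborhood of a clique vertex is its group. So only the first vertex of a clique can be scheduled, and each clique vertex has $\phi\le2/k$.

A vertex of layer $0$ is scheduled only if the first timer of each of its $r$ groups lies in layer $0$. The probability that its own timer precedes one of the $r$ cliques is at most $r/(2k)$. Otherwise, in each group, another vertex of layer $0$ must precede the clique. These $r$ events involve disjoint timers, and each has probability at most $1/2$. Thus $\phi\le r/(2k)+1/k$ on layer $0$.

*The graph.* Let $G$ have vertex set $U^{r+1}$. For $j\in\{0,\dots,r\}$, give the vertex $((i_0,x_0),\dots,(i_r,x_r))$ the role
$$\big((i_0+\dots+i_r+j)\bmod(r+1),\ x_j\big)\in U$$
in direction $j$. On each line of $U^{r+1}$ in direction $j$, the roles form a bijection with $U$. Use it to place a copy of $F$ on that line. Two lines share at most one vertex, so every copy is induced. Each vertex lies in $r+1$ copies, once in each layer. Hence $G$ is regular of degree $\Delta=r(3k-1)$.

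Take one weight vector per copy, with its layer $0$ as the independent set. Then $O_l=1/4$, and the left side of (5) is at most $\frac14\big(\frac r{2k}+\frac1k\big)+\frac{2r}k$. So (5) holds with $\epsilon=10r/k$, and
$$\gamma^\star_{\rm WPT}\le30r/k\le90(\log_2\Delta)^2/\Delta.\qquad∎$$

### C. Other Timer Rates: Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* Call the center $0$ and the leaves $1,\dots,n$. Put $\epsilon=n^{-|\alpha-1|/(2\alpha+2)}$, so that $\epsilon^{2+2/\alpha}=n^{-|1-1/\alpha|}$. We use one vector $y^0$ on the whole star and one vector $y^u$ supported on $\{0,u\}$ for each leaf $u$. By Lemma 1, it suffices to verify (5) with $(2^\alpha+1)\epsilon$ in place of $\epsilon$.

*Case $\alpha>1$.* Put $h=(\epsilon/n)^{1/\alpha}$.

- Let $y^0$ be $1$ at the center and $h$ at every leaf, and let $M^0$ be the set of leaves. Some leaf is first with probability at most $2^\alpha nh^\alpha=2^\alpha\epsilon$.
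- Let $y^u$ be $\epsilon h$ at $u$ and $\epsilon^{1+1/\alpha}h$ at the center, and let $M^u=\{0\}$. The center is first with probability at most $2^\alpha\epsilon$.

Here $O_u=h$ and $O_0=n^{1-1/\alpha}\epsilon^{1+2/\alpha}=1/\epsilon$. The left side of (5) is at most $2^\alpha\epsilon h+\epsilon h$ at a leaf, and at most $1+2^\alpha\epsilon O_0$ at the center. Both equal $(2^\alpha+1)\epsilon O_l$.

*Case $\alpha<1$.* Put $h=(\epsilon n)^{-1/\alpha}$.

- Let $y^0$ be $1$ at the center and $h$ at every leaf, and let $M^0=\{0\}$. The center is first with probability at most $2^\alpha/(nh^\alpha)=2^\alpha\epsilon$.
- Let $y^u$ be $\epsilon/n$ at the center and $\epsilon^{1+1/\alpha}/n$ at $u$, and let $M^u=\{u\}$. The leaf is first with probability at most $2^\alpha\epsilon$.

Here $O_0=1$, $O_u=\epsilon^{1+1/\alpha}/n$ and $h=\epsilon O_u$. The left side of (5) is at most $2^\alpha\epsilon+\epsilon$ at the center, and at most $h+2^\alpha\epsilon O_u$ at a leaf. Again both equal $(2^\alpha+1)\epsilon O_l$. ∎

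*Proof of Proposition 2.* Let $\gamma_0$ be the stated minimum. Its $l$-th term is the probability that the timer of $l$ is first in $N[l]$ and expires before $T_C$, when all of $N[l]$ is nonempty. Every nonempty link therefore has $\phi_l\ge\gamma_0$, as observed in [1]. So (1) holds with $c\equiv1$ and $\theta=(1-\gamma_0)/\gamma_0$.

Conversely, let $l$ attain the minimum. In every slot, give a deadline-1 packet to each link of $N[l]$ and to no other link, with $q\equiv1$. Set $p_u=0$ for $u\ne l$. Then $l$ is served at rate exactly $\gamma_0$, while rate $1$ is achievable.

Finally, the Collatz–Wielandt formula gives $\max_l\bar\nu_l/\nu_l\ge1+\sigma(G)$, with equality when $\nu$ is a Perron vector on each component. Scaling this vector up removes the exponential factor in the limit. ∎

### D. Analysis of GMS: Proof of Theorem 3

*Lower bound.* Fix $r>\rho$. Among the finitely many matrices $A$ in the definition of $\rho$, choose one maximizing the sum of the entries of
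$$c=\sum_{i\ge0}(A/r)^i\mathbf 1.$$
Then $c=\mathbf 1+Ac/r$.

We claim that $J_l$ has the largest $c$-weight among independent subsets of $N(l)$. Otherwise, replacing row $l$ gives a matrix $A'$ with $(I-A'/r)c\le\mathbf 1$, strictly in row $l$. The matrix $(I-A'/r)^{-1}$ is nonnegative with positive diagonal. So $(I-A'/r)^{-1}\mathbf 1\ge c$, strictly in coordinate $l$, contradicting the choice of $A$. It follows that
$$\sum_{u\in J}c_u\le r\,c_l\quad\text{for every link $l$ and every independent }J\subseteq N(l).$$

Let $S$ be the schedule of GMS and let $M$ be independent. Each nonempty $u\in M\setminus S$ has a neighbor $l\in S$ with $y_l\ge y_u$. Hence
$$\sum_{u\in M\setminus S}c_uy_u\le\sum_{l\in S}y_l\sum_{u\in M\cap N(l)}c_u\le r\sum_{l\in S}c_ly_l.$$
Apply Proposition 3 and let $r\downarrow\rho$.

*Upper bound.* Take $A$ with spectral radius $\rho\ge1$. By the Perron–Frobenius theorem, there is a probability vector $f$ with $f^{\mathsf T}A=\rho f^{\mathsf T}$. Let $L$ be its support. If $l\in L$ and $u\in J_l$, then $\rho f_u\ge f_l>0$, so $J_l\subseteq L$.

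Fix $\epsilon\in(0,1)$. With probability $f_l$, use the following block.

- In the first slot, $l$ receives a packet of deadline $2$ and each link of $J_l$ receives a packet of deadline $1$. Set $q_l=1$, and $q_u=1-\epsilon$ for $u\neq l$.
- In the second slot, nothing arrives and $q\equiv1$.

A policy that schedules $J_l$ and then $l$ achieves
$$b_u=f_u+(1-\epsilon)\sum_{l:u\in J_l}f_l=\big(1+(1-\epsilon)\rho\big)f_u.$$

Take $v\equiv1$ and $1<\kappa<1/(1-\epsilon)$. Under (4), link $l$ has the strictly largest weight in the first slot. GMS delivers its packet, and the other packets expire. Proposition 4 therefore applies with $s_u=f_u$, $\delta=0$ and any $\eta>0$. Letting $\eta$ and $\epsilon$ tend to zero gives $\gamma^\star_{\rm GMS}\le1/(1+\rho)$. ∎

## V. Numerical Comparison

The table evaluates the results above; it is not based on simulation. The two fixed-rate columns take $T_C\to\infty$. Arrows denote limits as the graph grows.

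| Interference graph | Equal rates | Best fixed rates | GMS | WPT |
|---|---|---|---|---|
| Star with 100 leaves | $1/101$ | $1/11$ | $1/11$ | $\ge2/3$ |
| Complete bipartite, $10+10$ links | $1/11$ | $1/11$ | $1/11$ | $\ge2/3$ |
| Deep balanced tree, internal degree 10 | $1/11$ | $\to1/7$ | $\to1/7$ | $>1/3$ |
| Large square grid | $1/5$ | $\to1/5$ | $\to1/5$ | $>1/3$ |
| Clique with 101 links | $1/101$ | $1/101$ | $1/2$ | $\ge1/6$ |

WPT does not dominate GMS on all graphs. By Proposition 1, GMS is strictly better on sufficiently large cliques.

## VI. Conclusion

We studied the choice of timer rates in myopic scheduling of real-time traffic over fading channels. Using the link's own weight as its rate replaces the maximum degree in the guarantee by the maximum average degree. No other power of the weight, and no choice of fixed rates, has a degree-independent guarantee even on stars. We also determined the worst-case efficiency ratio of GMS on every graph. It remains open to close the $O(\log^2\Delta)$ gap in Proposition 1, and to extend the analysis to finitely many contention mini-slots, where announcements can collide.
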